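\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}

\title{The Optimal Error for a Sensitivity Profile: Approximate Differential Privacy Stops Helping at a Sharp Threshold in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
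The independent but non-identically distributed (i.n.i.d.) Gaussian and Laplace mechanisms of Muthukrishnan and Kalyani calibrate noise to a vector of coordinate-wise sensitivities. We determine how far any $(\epsilon,\delta)$-differentially private mechanism can improve on them, in the worst case over queries with these sensitivities and over dataset sizes. For every $p\ge1$, we bound the optimal $\ell_p^p$-error from both sides by one formula, in which $\log(1/\delta)$ is a resource divided among the coordinates. The bounds have the same leading constant when $\epsilon$ is fixed, $\delta$ tends to zero at any rate, and the error is not dominated by a few coordinates. The formula has a phase transition. For $K\to\infty$ equally sensitive coordinates, fixed $\epsilon$ and $\delta=e^{-\theta K}$, approximate privacy lowers the leading term of the mean squared error below that of pure privacy if and only if
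$\theta<\theta_2=\log2+\frac{27}{16}\log3-\frac94\approx0.297$.
For general profiles in which each coordinate receives a vanishing share of the Laplace budget, it gives no such gain exactly when the $\log(1/\delta)/\theta_2$ most sensitive coordinates receive almost all of that budget.
\end{abstract}

\begin{IEEEkeywords}
Differential privacy, Sensitivity profile, Lower bounds, Dependent noise, Phase transition.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ifferential} privacy (DP) comes in a pure form, with one parameter $\epsilon$, and an approximate form, which allows an additive slack $\delta$ \cite{dwork2014}. In high dimensions the slack is usually accepted for the sake of accuracy. Muthukrishnan and Kalyani \cite{mk} questioned this practice. They described a $K$-dimensional query by its \emph{sensitivity profile} $\lam$, the vector of coordinate-wise sensitivities, and optimized the scales of independent Gaussian and Laplace noise. For sufficiently uneven profiles, their pure Laplace mechanism is more accurate than their approximate Gaussian mechanism, however large $K$ is.

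That comparison is between two particular mechanisms. In this article we compare the best pure mechanism with the best approximate one. To do so, we find the leading constant of the optimal error for a high-dimensional profile at all small values of $\delta$, including those at which neither Gaussian nor pure noise is optimal.

\subsection{Prior works}

The closest work is \cite{mk}, whose optimality statements concern the scales within a fixed noise family. The Gaussian allocation also appears in \cite{xiao}. Zhang, Ould Haye and Zhao \cite{zhang} optimize the shape of independent generalized Gaussian noise for the same box of sensitivities.

For general linear queries, the geometric theory of \cite{ht,bdkt,ntz,enu,nt} compares mechanisms with the optimum up to constant or logarithmic factors. For $K$ counting queries and $\epsilon\le1$, Steinke and Ullman \cite{su}, building on fingerprinting codes \cite{buv}, showed that the error per query has order $\epsilon^{-1}\sqrt{K\min\{K,\log(1/\delta)\}}$ over a wide range of $\delta$. The works \cite{dk,gkm} attain this order for the maximum error. Thus approximate DP was known to lose its advantage \emph{in order of magnitude} when $\log(1/\delta)$ is comparable to $K$. These results do not say whether an advantage in the constant survives.

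Sharp constants are known in other regimes. Dong, Su and Zhang \cite{dsz} study a class of high-dimensional noise distributions through a central limit theorem. Wei, Bienstock and Polychroniadou \cite{wbp} prove that Gaussian noise is asymptotically optimal among additive noises for $\ell_2$-sensitivity, with $\delta$ small but fixed as $K\to\infty$. We know of no earlier sharp constant when $\log(1/\delta)$ is proportional to $K$, even for equal sensitivities.

Our proofs use several existing ideas. The reduction to additive noise is the averaging argument of \cite{bdkt,enu}. Testing a mechanism against biased random signs comes from fingerprinting \cite{buv,lt}. We choose the biases with the triangular map of Rosenblatt and Knothe \cite{rosenblatt,knothe}, as in transport proofs of isoperimetric inequalities, and we describe univariate densities in quantile coordinates, as in \cite{bobkov}. Our mechanism mixes enlargements of a fixed density, much as the $K$-norm mechanism \cite{ht} mixes dilations of a convex body.

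\subsection{Motivations}

In \cite{mk}, the Laplace mechanism divides $\epsilon$ among the coordinates, and $\delta$ brings it almost no benefit. The Gaussian mechanism relies on $\delta$ in every coordinate. With an uneven profile, one expects the sensitive coordinates to prefer the first treatment and the many insensitive ones to prefer the second. The use of different noise types across coordinates is left open in \cite{mk}. Settling it calls for a continuum of noise types, a rule for assigning them, and a lower bound that covers dependent and data-dependent noise.

\subsection{Outline of our results}

The optimal error below is a worst case over queries with the given profile and over dataset sizes.
\begin{enumerate}[label=(\roman*)]
\item We define a concave function $\kappa$ through a one-dimensional variational problem. The $p$-th root of the optimal $\ell_p^p$-error is, to first order,
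\[
\frac1\epsilon\ \max_{\sum_i\vartheta_i\le L}\Big(\sum_{i=1}^K\big(\lambda_i\kappa(\vartheta_i)\big)^{\frac p{p+1}}\Big)^{\frac{p+1}p},
\qquad L=\log\frac{e^\epsilon-1}{\delta},
\]
provided that $\epsilon$ is bounded, $L\to\infty$, and the maximum is much larger than $\norm{\lam}_p$. Theorem~\ref{thm:main} gives explicit bounds that are uniform in $K$ and $\lam$.
\item The function $\kappa$ increases strictly up to an explicit point $\theta_p$ and is constant afterwards. For profiles with no dominant coordinate, and with $\epsilon$ and $L$ as above, this yields a necessary and sufficient condition for pure DP to be asymptotically as accurate as approximate DP (Theorem~\ref{thm:threshold}).
\item For the mean squared error (MSE) and fixed $\epsilon$, under the conditions in (i), we characterize when the Gaussian mechanism of \cite{mk} is asymptotically optimal among all mechanisms (Corollary~\ref{cor:gauss}). We also give a power-law profile on which both mechanisms of \cite{mk} lose a factor of order at least $L/\log^3L$.
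\end{enumerate}

\subsection{Basic notations}

Logarithms are natural, and $[y]_+=\max(y,0)$. We fix $p\in[1,\infty)$ and put $r=p/(p+1)$. We write $\norm{b}_s=(\sum_i|b_i|^s)^{1/s}$ also for $s<1$. For functions on $(0,1)$ and for random variables, $\norm{\cdot}_{L^s}$ is the usual norm. Entrywise product and division are $\odot$ and $\oslash$, and $x_{<i}=(x_1,\dots,x_{i-1})$. The notation $a\sim b$ means $a/b\to1$. We use the function
\[
I(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)},\qquad |m|\le1,
\]
which is the relative entropy of a random sign with mean $m$ with respect to a fair sign. It is even and convex. The series shows that $I(m)>m^2/2$ for $m\ne0$, and that $I(tm)\le t^2I(m)$ for $0\le t\le1$.

\subsection{Organization of the paper}

Section~\ref{sec:bg} states the problem. Section~\ref{sec:main} proves the two bounds, and Section~\ref{sec:analysis} derives the threshold and the comparison with \cite{mk}. Section~\ref{sec:ex} contains examples and limitations, and Section~\ref{sec:conc} concludes. Two lemmas about $\kappa$ are proved in the appendix.

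\section{Background and i.n.i.d. noise mechanisms}\label{sec:bg}

Datasets consist of $N$ records and are neighbours if they differ in one record. A mechanism $\cM$ is $(\epsilon,\delta)$-DP if
$\Prob\{\cM(\cD)\in E\}\le e^\epsilon\,\Prob\{\cM(\cD')\in E\}+\delta$
for all neighbours $\cD,\cD'$ and all measurable $E$. Throughout, $\epsilon>0$ and
\[
L=\log\big((e^\epsilon-1)/\delta\big),
\]
with $L=\infty$ if $\delta=0$. For fixed $\epsilon$, we have $L=\log(1/\delta)+O(1)$.

\begin{definition}[Optimal error for a profile]
Let $\lambda_1\ge\dots\ge\lambda_K>0$. A query $f$ with values in $\R^K$ \emph{obeys} $\lam$ if $|f_i(\cD)-f_i(\cD')|\le\lambda_i$ for all $i$ and all neighbours. The \emph{error} of $\cM$ is $\sup_\cD(\E\norm{\cM(\cD)-f(\cD)}_p^p)^{1/p}$. We let $R(\lam,\epsilon,\delta)$ be the supremum, over all $N$ and all queries obeying $\lam$, of the infimum of the error over all $(\epsilon,\delta)$-DP mechanisms.
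\end{definition}

The mechanisms in this infimum may be biased and may depend on the data in any way. The allocation of noise rests on the following case of H\"older's inequality, which is also the basis of \cite{mk}. For $b_i\ge0$ and $\tau_i>0$,
\begin{equation}\label{eq:holder}
\norm{\lam\odot b}_r\le\norm{\lam\odot\tau}_p\sum_{i=1}^K\frac{b_i}{\tau_i},
\end{equation}
and equality can be attained by a suitable $\tau$ when all $b_i>0$.

The i.n.i.d. Laplace mechanism of \cite{mk} is $\epsilon$-DP and has error $\Gamma(p+1)^{1/p}\norm{\lam}_r/\epsilon$. It spends on coordinate $i$ the share
\[
\pi_i=\lambda_i^r\Big/\sum_j\lambda_j^r
\]
of the budget $\epsilon$. For $p=2$, the i.n.i.d. Gaussian mechanism has error $\norm{\lam}_1/\mu_0$. By \cite[Appx.~A]{mk}, $\mu_0$ solves $\delta=\int_0^{\mu_0}\phi(\epsilon/t-t/2)\,dt$, where $\phi$ is the standard normal density. For fixed $\epsilon$ and $\delta\to0$, this gives $\log(1/\delta)\sim\epsilon^2/(2\mu_0^2)$, so the Gaussian error is asymptotic to $\sqrt{2L}\,\norm{\lam}_1/\epsilon$.

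\section{Optimal noise for a sensitivity profile}\label{sec:main}

\subsection{The problem for one coordinate}

Let $q$ be a positive density on $\R$ with Lipschitz logarithm and finite $p$-th moment, and let $F$ be its distribution function. We describe $q$, up to translation, by $a=q\circ F^{-1}$. Then $(\log q)'=a'\circ F$. The quantile function of $q$, centred at the median, and the spread of $q$ are
\[
Q_a(u)=\int_{1/2}^u\frac{dt}{a(t)},\qquad \sigma(a)=\min_{c\in\R}\norm{Q_a-c}_{L^p}.
\]
The functions obtained in this way form the class $\cA$ of Lipschitz functions $a\ge0$ on $[0,1]$ that vanish exactly at the endpoints and have $\sigma(a)<\infty$. Indeed, for such an $a$, $Q_a$ maps $(0,1)$ onto $\R$, and we recover $F=Q_a^{-1}$ and $q=a\circ F$.

Clearly $\sigma(ta)=\sigma(a)/t$. Writing $c=Q_a(u_0)$ shows that the spread of a quantile function is nondecreasing in its derivative. Hence $\sigma$ is nonincreasing in $a$. Together with the convexity of $y\mapsto1/y$ and Minkowski's inequality, the same observation shows that $\cA$ and $\sigma$ are convex.

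A \emph{test} is a measurable function $M:(0,1)\to[-1,1]$. One should think of $M(u)$ as the mean of a random sign that is drawn when the noise is at its $u$-th quantile. Put
\[
\cJ(M)=\int_0^1I(M(u))\,du,\qquad \pair Ma=-\int_0^1M(u)a'(u)\,du.
\]
The first quantity is the information cost of the sign. The second is the average rate at which the log-density falls in the direction of the sign.

\begin{definition}
For $\theta\ge0$ and $0\le L\le\infty$, let
\begin{equation}\label{eq:kappa}
\kappa(\theta)=\max_{\cJ(M)\le\theta}\ \inf_{a\in\cA}\ \sigma(a)\pair Ma,
\qquad
\Psi_L(\lam)=\max_{\vartheta_i\ge0,\ \sum_i\vartheta_i\le L}\Big(\sum_{i=1}^K\big(\lambda_i\kappa(\vartheta_i)\big)^r\Big)^{1/r}.
\end{equation}
Define also the constants
\[
\kappa_\infty=(p+1)^{-1/p},\qquad
\theta_p=\int_0^1I\Big(\frac{(p+1)z-z^{p+1}}p\Big)\,dz.
\]
\end{definition}

\begin{lemma}\label{lem:kappa}
The function $\kappa$ has the following properties.
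\begin{enumerate}[label=(\alph*)]
\item It is continuous, concave and nondecreasing, $\kappa(0)=0$, and $\kappa(t\theta)\ge\sqrt t\,\kappa(\theta)$ for $0\le t\le1$. The first maximum in \eqref{eq:kappa} is attained by a nondecreasing test with $M(1-u)=-M(u)$.
\item $\kappa(\theta)=\kappa_\infty$ for $\theta\ge\theta_p$, and $\kappa(\theta)<\kappa_\infty$ for $\theta<\theta_p$.
\item If $p=2$, then $\kappa(\theta)<\sqrt{2\theta}$ for $\theta>0$, and $\kappa(\theta)\sim\sqrt{2\theta}$ as $\theta\to0$.
\item $\theta_2=\log2+\frac{27}{16}\log3-\frac94\approx0.2971$ and $\theta_1=\frac{4\sqrt2}3\log(1+\sqrt2)-\frac43\approx0.3286$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\lam$ be any profile, $\epsilon>0$, $\delta\in[0,1)$ and $0<\eta<1/2$.
\begin{enumerate}[label=(\alph*)]
\item If $L\ge1$, one additive noise distribution is $(\epsilon,\delta)$-DP for all queries obeying $\lam$ and has error at most
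\[
\frac{(1+\eta)^2}\epsilon\Big(\Psi_L(\lam)+\frac{p+2}\eta\norm{\lam}_p\Big).
\]
\item If $L\ge2(1+\epsilon)/\eta^3$, then
\[
R(\lam,\epsilon,\delta)\ge\big(1-(p+14)\eta\big)\frac{\Psi_L(\lam)}\epsilon-\eta^{-8}\norm{\lam}_p.
\]
\end{enumerate}
Consequently, $R(\lam,\epsilon,\delta)\sim\Psi_L(\lam)/\epsilon$ along any sequence for which $\epsilon$ is bounded, $L\to\infty$ and $\Psi_L(\lam)/\norm{\lam}_p\to\infty$.
\end{theorem}

The last assertion follows from (a) and (b) by letting $\eta$ tend to zero after taking the limit. The next two subsections prove (a) and (b).

\subsection{A dependent noise mechanism}

We add noise $\lam\odot X$, so the density of $X$ must hide shifts in $[-1,1]^K$. Define
\[
B=\Big\{m\in[-1,1]^K:\sum_iI(m_i)\le L\Big\},\qquad \norm s_*=\max_{m\in B}\,m\cdot s.
\]
The set $B$ is a convex body that is invariant under changes of sign. Hence $\norm\cdot_*$ is a norm that is nondecreasing in each $|s_i|$. We first show that, for sign-invariant noise, pure privacy for shifts in $B$ gives approximate privacy for the whole cube.

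\begin{lemma}\label{lem:priv}
Let $L\ge1$, and let $P$ be a positive density on $\R^K$ that is invariant under changes of sign of the coordinates. Suppose that $\log P$ is Lipschitz and $\norm{\nabla\log P}_*\le\epsilon$ almost everywhere. Then
$\int[P(x)-e^\epsilon P(x+d)]_+\,dx\le\delta$ for every $d\in[-1,1]^K$.
\end{lemma}

\begin{proof}
Let $v$ be uniform on $\{\pm1\}^K$. We claim that
\begin{equation}\label{eq:chernoff}
\norm s_*\le\epsilon\quad\Longrightarrow\quad\E[v\cdot s-\epsilon]_+\le\epsilon e^{-L}.
\end{equation}
If the vector of signs of $s$ lies in $B$, then $\norm s_1\le\epsilon$ and the expectation is zero. Otherwise there is $t>0$ for which $m_i=\tanh(ts_i)$ satisfies $\sum_iI(m_i)=L$. The identity $\log\cosh y=y\tanh y-I(\tanh y)$ gives
\[
0\le\sum_i\log\cosh(ts_i)=t\,m\cdot s-L\le t\epsilon-L.
\]
In particular, $t\ge1/\epsilon$. Since $[y]_+\le e^{ty}/t$, the expectation in \eqref{eq:chernoff} is at most $e^{-L}/t\le\epsilon e^{-L}$.

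Write $S=\nabla\log P$. For almost every $x$,
\[
P(x)-e^\epsilon P(x+d)=\int_0^1e^{\epsilon u}P(x+ud)\big(-d\cdot S(x+ud)-\epsilon\big)\,du.
\]
The integral in the lemma is therefore at most $\epsilon^{-1}(e^\epsilon-1)\,\E[-d\cdot S(X)-\epsilon]_+$, where $X$ has density $P$. The law of $S(X)$ is invariant under changes of sign, and $\norm{d\odot S(X)}_*\le\epsilon$. By \eqref{eq:chernoff}, the bound is at most $(e^\epsilon-1)e^{-L}=\delta$.
\end{proof}

Next we find independent noise for which the gradient is small \emph{on average}.

\begin{lemma}\label{lem:product}
For every $\zeta>0$ there is a product $q$ of even, log-concave densities with Lipschitz logarithms such that, for $X$ with density $q$,
\[
\E\norm{\nabla\log q(X)}_*\cdot\big(\E\norm{\lam\odot X}_p^p\big)^{1/p}\le\Psi_L(\lam)+\zeta.
\]
\end{lemma}

\begin{proof}
Consider the bilinear form $\sum_i\pair{M_i}{a_i}$. Let the tests range over the set $\sum_i\cJ(M_i)\le L$, which is convex and weakly compact in $L^2(0,1)^K$. Let $(a_i)\in\cA^K$ range over the convex set $\sum_i\lambda_i^p\sigma(a_i)^p\le1$.

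Fix the tests and $\xi>0$. By \eqref{eq:kappa}, there are $a_i$ with $\sigma(a_i)\pair{M_i}{a_i}\le\kappa(\cJ(M_i))+\xi$. Rescaling $a_i$ preserves this inequality and lets us prescribe $\sigma(a_i)$. The equality case of \eqref{eq:holder}, with $\xi\to0$, shows that the infimum of the form over $(a_i)$ is at most $\Psi_L(\lam)$.

By the minimax theorem \cite{fan}, maximum and infimum commute for a bilinear form on two convex sets if the maximizing set is compact and the form is continuous on it. So some admissible $(a_i)$ satisfies
\[
H(a_1,\dots,a_K):=\max_{\sum_i\cJ(M_i)\le L}\ \sum_i\pair{M_i}{a_i}\le\Psi_L(\lam)+\zeta.
\]
Replacing $M_i$ by its conditional expectation given $a_i'$ preserves $\pair{M_i}{a_i}$ and does not increase $\cJ(M_i)$. Thus $H$ depends only on the distributions of the functions $a_i'$. Replace each $a_i'$ by its nonincreasing rearrangement. This makes $a_i$ concave and pointwise no smaller, so $\sigma(a_i)$ does not increase. The convex functions $H$ and $\sigma$ are invariant under the reflection $a_i(u)\mapsto a_i(1-u)$. After averaging with the reflections, we may assume that each $a_i$ is concave and symmetric.

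The corresponding centred densities $q_i$, with distribution functions $F_i$, are even and log-concave. Under their product, $\E\norm{\lam\odot X}_p^p=\sum_i\lambda_i^p\sigma(a_i)^p\le1$. Choose a measurable $m(x)\in B$ that attains $\norm{\nabla\log q(x)}_*$, and let $M_i(u)=-\E[m_i(X)\mid F_i(X_i)=u]$. Jensen's inequality gives $\sum_i\cJ(M_i)\le L$. Hence $\E\norm{\nabla\log q(X)}_*=\sum_i\pair{M_i}{a_i}\le H$.
\end{proof}

It remains to turn the average bound into a pointwise bound at little cost. This step makes the coordinates dependent.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Lemma~\ref{lem:product} with $\zeta=\norm{\lam}_p/\eta$. Its conclusion is invariant under dilation, so we may arrange that
\[
\big(\E_q\norm{\lam\odot X}_p^p\big)^{1/p}=\rho:=(1+\eta)\big(\Psi_L(\lam)+2\zeta\big)/\epsilon.
\]
Put
\[
\chi(x)=\Big[1-\frac{\norm{\lam\odot x}_p}{(1+\eta)\rho}\Big]_+,\qquad g=q\chi.
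\]
The function $g$ is log-concave, Lipschitz, compactly supported and sign-invariant. We have $\E_q\chi\ge\eta/(1+\eta)$. Since $B\subseteq[-1,1]^K$, we also have $\norm{\nabla\chi}_*\le\norm{\lam}_p/((1+\eta)\rho)\le(\zeta/\rho)\,\E_q\chi$.

Under $q$, the variables $|X_i|$ are independent. The function $\chi$ is nonincreasing in each of them, and $\norm{\nabla\log q}_*$ is nondecreasing in each. By Harris's inequality \cite{harris}, two such functions have nonpositive covariance. Therefore
\begin{equation}\label{eq:perimeter}
\int\norm{\nabla g}_*\le\E_q\chi\cdot\frac{\Psi_L(\lam)+2\zeta}\rho=\frac\epsilon{1+\eta}\int g.
\end{equation}

For $t\ge0$, let $g_t(x)=\max_{m\in B}g(x-tm)$ and $W(t)=\int g_t$. The map $(x,t)\mapsto g_t(x)$ is log-concave. Marginals of log-concave functions are log-concave \cite{prekopa}, so $W$ is log-concave. By dominated convergence, its right derivative at zero is $\int\norm{\nabla g}_*$. It follows from \eqref{eq:perimeter} that $e^{-\epsilon t/(1+\eta)}W(t)$ is nonincreasing.

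Draw $(X,t)$ with density proportional to $e^{-\epsilon t}g_t(x)$, and release $f(\cD)+\lam\odot X$. The density $P$ of $X$ is positive and sign-invariant. For $m\in B$ and $s\ge0$, we have $g_{t+s}(x+sm)\ge g_t(x)$, and hence $P(x+sm)\ge e^{-\epsilon s}P(x)$. So $\log P$ is Lipschitz with $\norm{\nabla\log P}_*\le\epsilon$, and Lemma~\ref{lem:priv} gives $(\epsilon,\delta)$-DP.

The density of $t$ is proportional to $e^{-\epsilon t}W(t)$, which is $e^{-\epsilon\eta t/(1+\eta)}$ times a nonincreasing function. Thus $t$ is stochastically dominated by an exponential variable of mean $(1+\eta)/(\eta\epsilon)$. The $L^p$ norm of that variable is $\Gamma(p+1)^{1/p}\le p$ times its mean. Finally, $X\in\operatorname{supp}g+tB$, so $\norm{\lam\odot X}_p\le(1+\eta)\rho+t\norm{\lam}_p$. The error is at most $(1+\eta)\rho+p(1+\eta)\zeta/\epsilon$, which implies the stated bound.
\end{proof}

\subsection{A lower bound for all mechanisms}

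We first pass from an arbitrary mechanism to additive noise.

\begin{lemma}\label{lem:reduce}
Let $\delta>0$, $n=\lceil1/\delta\rceil$ and $N\ge2^{K-1}n$. Let $f$ be the sum of $N$ records from $\prod_i\{0,\lambda_i\}$. If an $(\epsilon,\delta)$-DP mechanism for $f$ has error $R_0$, then some random vector $Z$ satisfies $\E\norm{\lam\odot Z}_p^p\le R_0^p$ and
\[
\Prob\{Z\in E\}\le e^\epsilon\,\Prob\{Z\in E+v\}+2\delta
\]
for all $v\in\{\pm1\}^K$ and all measurable $E$.
\end{lemma}

\begin{proof}
The possible records form $2^{K-1}$ antipodal pairs, whose differences are the vectors $\pm\lam\odot v$. Assign $n$ positions to each pair, and fill any remaining positions with zeros. Independently for each pair, draw $h$ uniformly from $\{0,\dots,n\}$. Put one member of the pair in its first $h$ positions and the other member in the rest. For the resulting random dataset $\cD$, let $Z=(\cM(\cD)-f(\cD))\oslash\lam$.

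Fix $v$. Except with probability $1/(n+1)$, changing the relevant $h$ by one yields a neighbour $\cD'$ with $f(\cD')=f(\cD)-\lam\odot v$. The map $\cD\mapsto\cD'$ is injective, and privacy gives $\Prob\{Z\in E\mid\cD\}\le e^\epsilon\,\Prob\{Z\in E+v\mid\cD'\}+\delta$. Averaging over $\cD$ completes the proof.
\end{proof}

We will move the noise by a random sign vector whose biases depend on the noise itself. This requires a Lipschitz version of the optimal test, which is constructed in the appendix.

\begin{lemma}\label{lem:smooth}
For $0\le\theta\le\theta_p$ and $0<\eta<1/2$, there is a nondecreasing test $M$ with $\cJ(M)\le\theta$, $\Lip(M)\le2\kappa(\theta)\eta^{-6}$, and
\[
\pair Ma\ge\kappa(\theta)\big(1/\sigma(a)-6\eta^2\Lip(a)\big)\qquad\text{for all }a\in\cA.
\]
\end{lemma}

The next lemma measures how much such a move expands one coordinate.

\begin{lemma}\label{lem:one}
Let $q$ be a positive density with finite $p$-th moment and $\Lip(\log q)\le1/s$. Let $F$ be its distribution function and $a=q\circ F^{-1}$. Let $M$ be a nondecreasing Lipschitz test, and put $m=M\circ F$ and $\ell=\Lip(M)/(2s)$. Draw $X$ from $q$ and then a sign $V$ with mean $m(X)$. Then
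\[
G=\tfrac12\big(m(X+V+1)-m(X+V-1)\big)
\]
satisfies $0\le G\le\ell$ and $\E G\ge e^{-2/s}(1-\ell)\pair Ma$.
\end{lemma}

\begin{proof}
Integrating $q(x+t)\ge q(x)e^{-|t|/s}$ gives $q\le1/(2s)$. Hence $0\le m'\le\ell$, which proves the bounds on $G$. By Fubini's theorem, $\E G=\int m'\omega$, where
\[
\omega(x)=\frac14\int_0^2\Big(q(x-t)\big(1+m(x-t)\big)+q(x+t)\big(1-m(x+t)\big)\Big)dt
\ge\frac{e^{-2/s}q(x)}4\int_0^2(2-2\ell t)\,dt.
\]
The right side equals $e^{-2/s}(1-\ell)q(x)$, and $\int m'q=\int_0^1M'a=\pair Ma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume that $(p+14)\eta<1$. We may also assume that $\delta>0$, because a pure mechanism is $(\epsilon,\delta)$-DP for every $\delta$, and $\Psi_L=\Psi_\infty$ once $L\ge K\theta_p$. Take $Z$ from Lemma~\ref{lem:reduce}, for a mechanism with finite error $R_0$. Fix $\vartheta_i\in[0,\theta_p]$ with $\sum_i\vartheta_i\le(1-2\eta)L$. Let $M_i$ be the corresponding tests from Lemma~\ref{lem:smooth}, and put
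\[
\kappa_i=\kappa(\vartheta_i),\qquad \tau_i=\norm{Z_i}_{L^p}+\eta^{-8},\qquad s_i=\eta\tau_i,\qquad T=\sum_i\kappa_i/\tau_i.
\]
Our aim is to show that $T$ cannot be much larger than $\epsilon$.

\emph{Step 1: Smoothing.} Obtain $X$ by adding independent Laplace noise of scale $s_i$ to each $Z_i$. Then $\norm{X_i}_{L^p}\le(1+p\eta)\tau_i$. The density $P$ of $X$ is positive and inherits the bound
\begin{equation}\label{eq:hockey}
\int[P(x)-e^\epsilon P(x+v)]_+\,dx\le2\delta,\qquad v\in\{\pm1\}^K.
\end{equation}
For each $x_{<i}$, the conditional density of $X_i$ is a mixture of Laplace densities of scale $s_i$. It has a finite $p$-th moment, and its logarithm is $(1/s_i)$-Lipschitz. Denote its distribution function by $F_i(\cdot\mid x_{<i})$. The variables $U_i=F_i(X_i\mid X_{<i})$ are independent and uniform on $(0,1)$, whatever the dependence within $X$.

\emph{Step 2: Choosing the signs.} Given $X$, draw signs $V_1,\dots,V_K$ in order, starting from $\Lambda_0=1$. Call step $i$ \emph{active} if $\Lambda_{i-1}\le e^{(1-\eta)L}$. Define the function
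\[
m_i(y)=\begin{cases}M_i\big(F_i(y\mid X_{<i})\big)&\text{if step $i$ is active},\\0&\text{otherwise}.\end{cases}
\]
Draw $V_i$ with mean $m_i(X_i)$, and set $\Lambda_i=\Lambda_{i-1}(1+V_im_i(X_i))$. The function $m_i$ is determined by $(X_{<i},V_{<i})$. By construction,
\begin{equation}\label{eq:ratio}
\Prob\{V=v\mid X=x\}=2^{-K}\Lambda_K(x,v),\qquad \Lambda_K\le2e^{(1-\eta)L}.
\end{equation}

Until the first inactive step, $\log\Lambda_i$ can be coupled with the partial sums of the independent variables $\log(1+V_j^0M_j(U_j))$, where $V_j^0$ is a sign with conditional mean $M_j(U_j)$. The $j$-th variable has mean $\cJ(M_j)\in[0,\vartheta_j]$. The inequality $y\log^2y\le(y-1)^2$ bounds its second moment by $\int M_j^2\le2\vartheta_j$. Kolmogorov's maximal inequality now gives
\begin{equation}\label{eq:active}
\Prob\{\text{some step is inactive}\}\le\frac{2L}{(\eta L)^2}\le\eta.
\end{equation}

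\emph{Step 3: The move expands the noise.} Let
\[
Y=X+V,\qquad G_i=\tfrac12\big(m_i(Y_i+1)-m_i(Y_i-1)\big),\qquad G=\sum_iG_i.
\]
Given $(X_{<i},V_{<i})$, the law of $X_i$ is still $F_i(\cdot\mid X_{<i})$, so Lemma~\ref{lem:one} applies at every active step. There, $\ell\le\eta^{-7}\kappa_i/\tau_i\le\eta$ and $e^{-2/s_i}\ge1-\eta$. In particular, $0\le G\le\eta^{-7}T$.

Let $E_i$ be the event that step $i$ is active, and let $\varsigma_i=\E[|X_i|^p\mid X_{<i}]^{1/p}$. Lemmas~\ref{lem:smooth} and~\ref{lem:one} give
\[
\E[G_i\mid X_{<i},V_{<i}]\ge(1-\eta)^2\kappa_i\Big(\frac1{\varsigma_i}-\frac{6\eta}{\tau_i}\Big)\mathbf 1_{E_i}.
\]
By H\"older's inequality and \eqref{eq:active},
\[
\E\big[\mathbf 1_{E_i}/\varsigma_i\big]\ge\frac{\Prob\{E_i\}^{1+1/p}}{\norm{X_i}_{L^p}}\ge\frac{(1-\eta)^2}{(1+p\eta)\tau_i}.
\]
Summing over $i$, we obtain
\begin{equation}\label{eq:gain}
\E G\ge\big(1-(p+10)\eta\big)T.
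\end{equation}

\emph{Step 4: Privacy limits the expansion.} By \eqref{eq:ratio} and the substitution $y=x+v$,
\[
\E\Big[\frac{P(Y)}{P(X)}e^G\Big]=\int P(y)\,2^{-K}\sum_{v}\prod_{i=1}^K\big(1+v_im_i(y_i-v_i)\big)e^{G_i}\,dy.
\]
For fixed $y$, the function $m_i$ and the number $G_i$ depend on $v$ only through $v_{<i}$. Averaging the last factor over $v_K$ gives $(1-G_K)e^{G_K}\le1$. We repeat this for $v_{K-1},\dots,v_1$ and find that the expectation is at most one.

Put $A=\min\{1,e^\epsilon P(Y)/P(X)\}$ and $\gamma=\E[1-A]$. We have just shown that $\E[Ae^{G-\epsilon}]\le1$. Since $e^{G-\epsilon}\ge1+G-\epsilon$, it follows that $\E[AG]\le\epsilon+\gamma$. On the other hand, \eqref{eq:hockey} and \eqref{eq:ratio} give
\[
\gamma\le2e^{(1-\eta)L}\cdot2\delta=4(e^\epsilon-1)e^{-\eta L}\le4\min\{1,\epsilon\}e^{-2/\eta^2}\le\eta^8\min\{1,\epsilon\}.
\]
Here we used $\eta L\ge\epsilon+2/\eta^2$ and $\eta<1/2$. Therefore
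\[
\E G\le\E[AG]+\gamma\eta^{-7}T\le(1+\eta)\epsilon+\eta T.
\]

\emph{Step 5: Conclusion.} Together with \eqref{eq:gain}, this yields $(1-(p+11)\eta)T\le(1+\eta)\epsilon$. By \eqref{eq:holder},
\[
\Big(\sum_i(\lambda_i\kappa_i)^r\Big)^{1/r}\le T\,\norm{\lam\odot\tau}_p\le T\big(R_0+\eta^{-8}\norm{\lam}_p\big).
\]
By Lemma~\ref{lem:kappa}, we can choose the $\vartheta_i$ so that the left side equals $\Psi_{(1-2\eta)L}(\lam)$, which is at least $(1-2\eta)\Psi_L(\lam)$. The theorem follows, since $(1-2\eta)(1-(p+11)\eta)/(1+\eta)\ge1-(p+14)\eta$.
\end{proof}

\section{Analysis and utility}\label{sec:analysis}

\subsection{When pure privacy is as accurate as approximate privacy}

Formula \eqref{eq:kappa} adds a second resource to the allocation in \cite{mk}. The designer divides $\epsilon$ among the coordinates. The adversary of Step~2 divides $L$, and spending $\vartheta_i$ on coordinate $i$ forces an effective sensitivity $\lambda_i\kappa(\vartheta_i)$. A coordinate is saturated at $\theta_p$, so the adversary can saturate $\lfloor L/\theta_p\rfloor$ coordinates. This count decides whether $\delta$ is of any use.

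\begin{theorem}\label{thm:threshold}
Consider a sequence of profiles and privacy parameters with $\epsilon$ bounded, $L\to\infty$ and $\pi_1\to0$. Then
\[
\frac{R(\lam,\epsilon,\delta)}{R(\lam,\epsilon,0)}\to1
\qquad\text{if and only if}\qquad
\sum_{i>L/\theta_p}\pi_i\to0.
\]
\end{theorem}

\begin{proof}
We have $\Psi_\infty(\lam)=\kappa_\infty\norm{\lam}_r$ and $\norm{\lam}_p/\norm{\lam}_r=(\sum_i\pi_i^{p+1})^{1/p}\le\pi_1$. By Theorem~\ref{thm:main}, the ratio of errors equals $\Psi_L/\Psi_\infty+o(1)$. With $\psi=(\kappa/\kappa_\infty)^r$,
\[
(\Psi_L/\Psi_\infty)^r=\max_{\sum_i\vartheta_i\le L}\ \sum_i\pi_i\psi(\vartheta_i).
\]
Let $n=L/\theta_p$. The choice $\vartheta_i=\theta_p$ for $i\le n$ shows that the condition is sufficient.

For necessity, fix $t>1$. At most $tn$ coordinates can have $\vartheta_i\ge\theta_p/t$. As the $\pi_i$ are nonincreasing,
\[
1-(\Psi_L/\Psi_\infty)^r\ge\big(1-\psi(\theta_p/t)\big)\sum_{i>tn}\pi_i.
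\]
Lemma~\ref{lem:kappa}(b) gives $\psi(\theta_p/t)<1$, so $\sum_{i>tn}\pi_i\to0$ whenever the ratio tends to one. Moreover $\pi_i\le1/i$, so $\sum_{n<i\le tn}\pi_i\le t-1+1/n$. Letting $t\downarrow1$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:uniform}
Let all $\lambda_i=1$, fix $\epsilon,\theta>0$, and let $\delta=e^{-\theta K}$. As $K\to\infty$,
\[
R(\lam,\epsilon,\delta)\sim\kappa(\theta)K^{1+1/p}/\epsilon,\qquad R(\lam,\epsilon,0)\sim\kappa_\infty K^{1+1/p}/\epsilon.
\]
The first leading constant is smaller than the second if and only if $\theta<\theta_p$.
\end{corollary}

\begin{proof}
Since $\kappa^r$ is concave, $\Psi_L=K^{1/r}\kappa(L/K)$, whereas $\norm{\lam}_p=K^{1/p}$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:kappa}.
\end{proof}

For $p=2$, the pure value is an MSE of $(1+o(1))K^3/(3\epsilon^2)$, which is that of the $\ell_\infty$-norm mechanism \cite{ht,su}. Corollary~\ref{cor:uniform} says that this pure mechanism is asymptotically optimal among \emph{all} $(\epsilon,e^{-\theta K})$-DP mechanisms exactly when $\theta\ge\theta_2$.

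\begin{remark}
The body $B$ is the whole cube only for $L\ge K\log2$, so one might expect the threshold to be $\log2$. It is smaller because the adversary need not fix its signs. For $p=2$, the appendix shows that the unique saturating test is $M(u)=6u^2-4u^3-1$. Its signs are nearly fair when the noise is near its median.
\end{remark}

\subsection{When the i.n.i.d. Gaussian mechanism is optimal}

\begin{corollary}\label{cor:gauss}
Let $p=2$, fix $\epsilon$, and suppose that $\delta\to0$ with $\delta>0$ and $\Psi_L(\lam)/\norm{\lam}_2\to\infty$. Put $w_i=\lambda_i/\norm{\lam}_1$. The error of the i.n.i.d. Gaussian mechanism is asymptotic to $R(\lam,\epsilon,\delta)$ if and only if
\[
\sum_{i:\,Lw_i>c}w_i\to0\qquad\text{for every }c>0.
\]
\end{corollary}

\begin{proof}
Let $\beta(\theta)=\kappa(\theta)^2/(2\theta)$ and $\beta(0)=1$. By Lemma~\ref{lem:kappa}, $\beta$ is nonincreasing, continuous at zero, and less than one on $(0,\infty)$. By Theorem~\ref{thm:main}, optimality is equivalent to the convergence to one of
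\[
\Big(\frac{\Psi_L^2}{2L\norm{\lam}_1^2}\Big)^{1/3}=\max_{x_i\ge0,\ \sum_ix_i\le1}\ \sum_iw_i^{2/3}x_i^{1/3}\beta(Lx_i)^{1/3}.
\]
The $i$-th term is at most $(2w_i+x_i)/3$, and these bounds sum to at most one. The choice $x=w$ proves sufficiency.

Conversely, suppose that $Lw_i>c$. If $x_i<w_i/2$, the $i$-th term falls short of its bound by at least $(5/6-2^{-1/3})w_i$. Otherwise, it falls short by at least $2^{-1/3}(1-\beta(c/2)^{1/3})w_i$. Both coefficients are positive, which proves necessity.
\end{proof}

\begin{remark}\label{rem:closed}
For $p=2$, Lemma~\ref{lem:kappa} gives
\[
\min\{\theta/(3\theta_2),\,1/3\}\le\kappa(\theta)^2\le\min\{2\theta,\,1/3\}.
\]
Using the right side in place of $\kappa^2$ in \eqref{eq:kappa} overestimates $\Psi_L^2$ by a factor of at most $6\theta_2<1.79$, for every profile and every $L$.
\end{remark}

\section{Examples and discussions}\label{sec:ex}

In both examples, $p=2$, $\epsilon$ is fixed, and $K,L\to\infty$.

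\subsection{Equal sensitivities}

There are three regimes. If $L=o(K)$, the Gaussian mechanism is asymptotically optimal. If $L/K\to\theta\ge\theta_2$, the pure $\ell_\infty$-norm mechanism is asymptotically optimal. If $L/K\to\theta\in(0,\theta_2)$, then $\kappa(\theta)^2<\min\{2\theta,1/3\}$. In this last regime, the mechanism of Theorem~\ref{thm:main}(a), with $\eta\to0$ slowly, improves by a constant factor on both the Gaussian mechanism and every pure mechanism. By comparison, the Laplace mechanism, with MSE $2K^3/\epsilon^2$, overtakes the Gaussian mechanism only at $\theta=1$.

\subsection{A power-law profile}

Let $\lambda_i=i^{-3/2}$ and $n=\min\{K,\lfloor L\rfloor\}$. Saturating the first $n$ coordinates gives $\Psi_L^{2/3}\ge3^{-1/3}\sum_{i\le n}1/i$. For any allocation, the first $n$ coordinates contribute at most this amount. By Lemma~\ref{lem:kappa}(c) and H\"older's inequality, the others contribute at most $(2L)^{1/3}(\sum_{i>n}\lambda_i)^{2/3}=O(1)$. Since $\norm{\lam}_2$ is bounded, the optimal MSE satisfies
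\[
R(\lam,\epsilon,\delta)^2\sim\frac{\log^3\min\{K,L\}}{3\epsilon^2}.
\]
The Laplace mechanism of \cite{mk} has MSE asymptotic to $2\log^3K/\epsilon^2$, and the Gaussian mechanism has MSE at least $(2-o(1))L/\epsilon^2$. When $\log K\ge L^{1/3}$, both exceed the optimum by a factor of at least $(6-o(1))L/\log^3L$.

\subsection{Discussions}

The lower bound uses exponentially large datasets, so it leaves room for data-dependent mechanisms to do better on small ones. For additive noise, Lemma~\ref{lem:reduce} is unnecessary. In that case the bound holds for any query whose differences between neighbours include all vectors $\lam\odot v$ with $v\in\{\pm1\}^K$. A particular query with strongly coupled coordinates may admit a smaller error than its profile suggests.

The remainder terms in Theorem~\ref{thm:main} are large, and we make no claim about gains at moderate $K$ and $L$. When a few coordinates dominate, as in the exponential profile of \cite{mk}, $\norm{\lam}_p$ is comparable to $\Psi_L(\lam)$ and the theorem does not determine the leading constant. Finally, we have not analysed the cost of computing the densities in Lemma~\ref{lem:product} or of sampling the noise.

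\section{Conclusions and future directions}\label{sec:conc}

We have found the leading constant of the worst-case optimal error for a sensitivity profile, for bounded $\epsilon$ and $L\to\infty$, whenever that error is not dominated by a few coordinates. It is attained by assigning a log-concave shape to each coordinate and then coupling the coordinates through one random enlargement. The comparison between Laplace and Gaussian noise in \cite{mk} thereby becomes a sharp comparison between pure and approximate privacy, with threshold $\theta_p$ per coordinate.

It would be interesting to determine the threshold for datasets of polynomial size, to extend the formula to $\epsilon$ comparable with $L$, and to find an efficient sampler.

\appendices
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
(a) Let $k(M)=\inf_{a\in\cA}\sigma(a)\pair Ma$. This function is concave, positively homogeneous and weakly upper semicontinuous on $L^2(0,1)$, with $k(0)=0$. The set of tests with $\cJ(M)\le\theta$ is convex and weakly compact. Hence the maximum is attained, and $\kappa$ is nonnegative, nondecreasing and concave. The inequality $\cJ(\sqrt tM)\le t\cJ(M)$ gives the scaling property. For any fixed $a\in\cA$,
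\begin{equation}\label{eq:cs}
k(M)\le\sigma(a)\norm{a'}_{L^2}\norm M_{L^2},\qquad \norm M_{L^2}^2\le2\cJ(M).
\end{equation}
So $\kappa(\theta)=O(\sqrt\theta)$, and $\kappa$ is continuous also at zero.

Both $k$ and $\cJ$ are invariant under $M(u)\mapsto-M(1-u)$. Averaging therefore gives an antisymmetric maximizer. If $k(M)\ge0$, then $\pair M{a+t\varphi}\ge0$ for all $a\in\cA$, all $t>0$ and all smooth $\varphi\ge0$ with compact support in $(0,1)$. Letting $t\to\infty$ shows that the distributional derivative of $M$ is nonnegative. Thus $M$ has a nondecreasing version, which we can keep antisymmetric.

(b) Let $M$ be a nondecreasing test, so that $\pair Ma=\int_{(0,1)}a\,dM$. For a smooth, strictly positive $b$ on $[0,1]$, define $Q_b$ as before and let $a_n(u)=b(u)\min\{1,nu,n(1-u)\}$. Then $a_n\in\cA$. The difference $Q_{a_n}-Q_b$ is $O(n^{-1}\log(1/(nt)))$ at distance $t<1/n$ from an endpoint and vanishes elsewhere, so it tends to zero in $L^p$. It follows that
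\begin{equation}\label{eq:variation}
k(M)\le\norm{Q_b}_{L^p}\int_{(0,1)}b\,dM.
\end{equation}
For $b=1$, the norm is $\kappa_\infty/2$, and the mass of $dM$ is at most $2$. Hence $\kappa\le\kappa_\infty$.

Now write $z=2u-1$ and put
\[
M_*(u)=\frac{(p+1)z-z|z|^p}p,\qquad w(u)=1-|z|^p.
\]
Then $M_*$ is a test with $\cJ(M_*)=\theta_p$ and $M_*'=2(p+1)w/p$, and $\int w=p/(p+1)$. For $a\in\cA$, let $c$ attain $\sigma(a)$. Integration by parts and H\"older's inequality give
\[
\int_0^1\frac wa=-\int_0^1w'\,(Q_a-c)\le2p\,(p+1)^{-(p-1)/p}\,\sigma(a).
\]
The boundary terms vanish because $Q_a$ is monotone and integrable. By Cauchy--Schwarz, $\int wa\ge(\int w)^2/\int(w/a)$. Combining these bounds gives $\sigma(a)\pair{M_*}a\ge\kappa_\infty$. So $\kappa(\theta)=\kappa_\infty$ for $\theta\ge\theta_p$.

Finally, let $M$ be any nondecreasing test with $k(M)=\kappa_\infty$. Then $dM$ has mass $2$, and \eqref{eq:variation} is an equality at $b=1$. For smooth $\varphi$ on $[0,1]$, the right side of \eqref{eq:variation} at $b=1+t\varphi$ is differentiable in $t$ near zero and has a minimum at $t=0$. Hence
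\[
\int_{(0,1)}\varphi\,dM=-2\,\frac d{dt}\log\norm{Q_{1+t\varphi}}_{L^p}\Big|_{t=0}.
\]
The right side does not depend on $M$, so $dM=dM_*$. Both tests run from $-1$ to $1$, and therefore $M=M_*$. Thus $\kappa(\theta)=\kappa_\infty$ forces $\theta\ge\theta_p$.

(c) For $p=2$, $\sigma(a)^2\norm{a'}_{L^2}^2$ is the variance of the density times its Fisher information. This product tends to one for densities whose logarithm is $-x^2/2$ plus a constant on $[-n,n]$ and is continued along its tangents outside. By \eqref{eq:cs}, $k(M)\le\norm M_{L^2}$. The second inequality in \eqref{eq:cs} is strict unless $M=0$. Applied to a maximizer, this gives $\kappa(\theta)<\sqrt{2\theta}$.

For the limit, let $\Phi$ be the standard normal distribution function and $w=\phi\circ\Phi^{-1}$. For $0<h<1/2$, let $g_h$ equal $\Phi^{-1}$ on $[h,1-h]$, extended by constants. Integration by parts gives $\int w/a=\int\Phi^{-1}\,(Q_a-c)\le\sigma(a)$. The boundary terms vanish since $Q_a$ is monotone and square integrable. By Cauchy--Schwarz,
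\[
\pair{g_h}a=\int_h^{1-h}\frac aw\ge\frac{(1-2h)^2}{\sigma(a)}.
\]
For small $t>0$, the function $tg_h$ is a test with $\cJ(tg_h)\le(1+O(t^2))t^2/2$. Hence $\liminf_{\theta\to0}\kappa(\theta)/\sqrt{2\theta}\ge(1-2h)^2$, and we let $h\to0$.

(d) By antisymmetry, $\theta_p=\int_0^1(1+M_*)\log(1+M_*)\,du$. For $p=2$, we have $1+M_*=2u^2(3-2u)$. Splitting the logarithm over its three factors gives the contributions $\log2$, $-\frac56$ and $\frac{27}{16}\log3-\frac{17}{12}$. For $p=1$, the substitution $y=1-|z|$ gives
\[
\theta_1=\frac12\int_0^1\big(y^2\log y^2+(2-y^2)\log(2-y^2)\big)dy.
\]
The two terms integrate to $-\frac29$ and $\frac{8\sqrt2}3\log(1+\sqrt2)-\frac{22}9$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $M_0$ be a nondecreasing, antisymmetric maximizer for $\kappa(\theta)$, so that $\int M_0^2\le2\theta$. Let $h=\eta^4$. Define $M_1$ on $\R$ by keeping $M_0$ on $[h,1-h]$ and extending it by constants. Monotonicity and antisymmetry give $|M_1|\le|M_0|$ on $(0,1)$ and $\sup|M_1|\le\sqrt{\theta/h}$. Cauchy--Schwarz on the two end intervals gives $\norm{M_0-M_1}_{L^1}\le2\sqrt{h\theta}$. Set
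\[
M(u)=\frac1{2h}\int_{-h}^hM_1(u+t)\,dt.
\]
This is a nondecreasing test with $\Lip(M)\le\sqrt\theta\,h^{-3/2}$. The total variation of $M_1$ is at most $2\sqrt{\theta/h}$, so $\norm{M-M_1}_{L^1}\le\sqrt{h\theta}$.

The function $I\circ M_1$ has the same constant value on $[-h,h]$ and on $[1-h,1+h]$. A shift by $|t|\le h$ therefore preserves its integral over $(0,1)$. By Jensen's inequality, $\cJ(M)\le\cJ(M_1)\le\theta$. Moreover,
\[
\pair Ma\ge\pair{M_0}a-3\sqrt{h\theta}\,\Lip(a)\ge\frac{\kappa(\theta)}{\sigma(a)}-3\eta^2\sqrt\theta\,\Lip(a).
\]
It remains to note that $\kappa(\theta)\ge\kappa_\infty\sqrt{\theta/\theta_p}\ge\sqrt\theta/2$. This follows from Lemma~\ref{lem:kappa}, since $\kappa_\infty\ge1/2$ and $\theta_p\le\log2<1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{dwork2014} C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, 2014.
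\bibitem{mk} G.~Muthukrishnan and S.~Kalyani, ``Differential privacy with higher utility by exploiting coordinate-wise disparity: Laplace mechanism can beat Gaussian in high dimensions,'' arXiv:2302.03511.
\bibitem{xiao} H.~Xiao, J.~Wan, and S.~Devadas, ``Geometry of sensitivity: Twice sampling and hybrid clipping in differential privacy with optimal Gaussian noise and application to deep learning,'' in \emph{Proc. ACM CCS}, 2023.
\bibitem{zhang} X.~Zhang, M.~Ould Haye, and Y.~Q. Zhao, ``Scale analysis and shape selection for the generalized Gaussian mechanism under approximate differential privacy,'' arXiv:2608.31138, 2026.
\bibitem{ht} M.~Hardt and K.~Talwar, ``On the geometry of differential privacy,'' in \emph{Proc. ACM STOC}, 2010.
\bibitem{bdkt} A.~Bhaskara, D.~Dadush, R.~Krishnaswamy, and K.~Talwar, ``Unconditional differentially private mechanisms for linear queries,'' in \emph{Proc. ACM STOC}, 2012.
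\bibitem{ntz} A.~Nikolov, K.~Talwar, and L.~Zhang, ``The geometry of differential privacy: The sparse and approximate cases,'' in \emph{Proc. ACM STOC}, 2013.
\bibitem{enu} A.~Edmonds, A.~Nikolov, and J.~Ullman, ``The power of factorization mechanisms in local and central differential privacy,'' in \emph{Proc. ACM STOC}, 2020.
\bibitem{nt} A.~Nikolov and H.~Tang, ``General Gaussian noise mechanisms and their optimality for unbiased mean estimation,'' arXiv:2301.13850.
\bibitem{su} T.~Steinke and J.~Ullman, ``Between pure and approximate differential privacy,'' arXiv:1501.06095, 2015.
\bibitem{buv} M.~Bun, J.~Ullman, and S.~Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' in \emph{Proc. ACM STOC}, 2014.
\bibitem{dk} Y.~Dagan and G.~Kur, ``A bounded-noise mechanism for differential privacy,'' arXiv:2012.03817.
\bibitem{gkm} B.~Ghazi, R.~Kumar, and P.~Manurangsi, ``On avoiding the union bound when answering multiple differentially private queries,'' in \emph{Proc. COLT}, 2021.
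\bibitem{dsz} J.~Dong, W.~J. Su, and L.~Zhang, ``A central limit theorem for differentially private query answering,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{wbp} Y.~Wei, A.~Bienstock, and A.~Polychroniadou, ``Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy,'' in \emph{Proc. ICML}, 2026, arXiv:2606.08681.
\bibitem{lt} X.~Lyu and K.~Talwar, ``Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis,'' arXiv:2412.14396, 2024.
\bibitem{rosenblatt} M.~Rosenblatt, ``Remarks on a multivariate transformation,'' \emph{Ann. Math. Statist.}, vol.~23, 1952.
\bibitem{knothe} H.~Knothe, ``Contributions to the theory of convex bodies,'' \emph{Michigan Math. J.}, vol.~4, 1957.
\bibitem{bobkov} S.~Bobkov, ``Extremal properties of half-spaces for log-concave distributions,'' \emph{Ann. Probab.}, vol.~24, 1996.
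\bibitem{fan} K.~Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~39, 1953.
\bibitem{harris} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, 1960.
\bibitem{prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\end{thebibliography}

\end{document}
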